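# The Price of Heterophily: Tight Dimension Bounds for Monotone Geometric Graph Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many dimensions a geometric graph generator needs. The generators we consider draw $n$ points from an arbitrary joint distribution and then sample edges independently, with probability nondecreasing in the Euclidean inner product plus node biases. For balanced stochastic block models with a fixed matrix of probabilities in $(0,1)$, we prove a dichotomy. If some two blocks are joined more densely than either is joined internally, then dimension $\Theta(n/\log n)$ is necessary and sufficient for vanishing total variation error. Otherwise, constant dimension suffices. For the bias-free sigmoid decoder of GG-GAN, even the Erdős–Rényi graph $G(n,p)$ needs dimension $\Theta(n\min\{1,\log(1/p)/\log n\})$, for $p\le p_0<1/2$. In dimensions $k$ below a constant fraction of either threshold, the optimal Wasserstein error is $\Theta(n^2/k)$ edge edits. Our main tool is a compression theorem for the level sets of low-rank matrices. For $p$ bounded away from one, it also extends the known lower bound for orthogonal representations of $G(n,p)$ to representations in which non-adjacent nodes only need a nonpositive inner product.

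## 1 Introduction

A common way to generate a graph is to place its nodes in space and connect those whose positions are similar. Variational graph auto-encoders (Kipf & Welling, 2016) follow this recipe, and so does GG-GAN (Anonymous, 2020). The latter is motivated by a representation theorem: a weighted graph of maximum degree $\Delta$ can be approximated entrywise to accuracy $\epsilon$ by the kernel $e^{x^\top y}-1$ in dimension $O(\Delta^2\log n/\epsilon^2)$. Its authors also show that independently drawn points are restrictive, and they remove this restriction by making all positions depend on one random context vector.

How much can such a generator achieve in low dimension? A lower bound has to account for three freedoms. (1) *Dependence*: the positions may have any joint distribution. (2) *Edge noise*: the final sampling step supplies randomness that the positions need not encode. (3) *Scale*: nothing bounds the norms of the points or the steepness of the similarity function.

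Because of (1) and (2), it is not enough to show that a given graph, or a given matrix of edge probabilities, is hard to represent. A mixture of very different probability matrices may still produce the right distribution. Because of (3), we cannot assume a margin or a Lipschitz bound.

### 1.1 The dimension of a graph distribution

We determine the required dimension, up to constant factors, for two basic families of targets. There are two contributions.

**I. Lower bounds that hold for every architecture (Section 2).** A fixed, balanced, heterophilous block model needs dimension $\Omega(n/\log n)$ under every monotone similarity function. With GG-GAN's sigmoid decoder, $G(n,p)$ needs dimension $\Omega(n/\log n)$ for constant $p<1/2$, and dimension $\Omega(n)$ for $p=n^{-a}$ with fixed $a>0$. Below these thresholds, a single isomorphism-invariant discriminator defeats all generators.

**II. A matching generator (Section 3).** Hiding a random partition into small cliques attains these bounds. It uses the sigmoid decoder and gives isomorphic graphs equal probability. For heterophilous block models, no other latent distribution or monotone similarity function improves its dimension by more than a constant factor.

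### 1.2 Relation to existing work

The difficulty that Euclidean similarity has with heterophily is well known (Hoff, 2007; Peysakhovich & Bottou, 2021; Chanpuriya et al., 2021). Dimension bounds are available for representing a prescribed graph (Bilu & Linial, 2005; Bhattacharjee & Dasgupta, 2019), but they do not address freedoms (1) and (2). Seshadhri et al. (2020) prove a nearly linear bound for sparse, triangle-rich graphs under the clipped inner product, and Chanpuriya et al. (2020) avoid it by giving each node two vectors. Work on detecting latent geometry (Bubeck et al., 2016; Liu & Rácz, 2021) fixes a distribution of independent positions, whereas we optimize over all distributions.

The closest mathematical results concern minrank. Building on Golovnev et al. (2017), Alon et al. (2020) showed that assigning nonzero vectors to $G(n,p)$, with non-adjacent nodes orthogonal, takes dimension $\Theta(n\log(1/p)/\log n)$ for $n^{-1}\le p\le 1-n^{-0.99}$. These proofs describe a low-rank matrix through a few sparse rows and columns, an idea we borrow. However, they count patterns of exact zeros, and our matrices may have no zero entry. We replace that count by an approximate description that works across all scales. Its ingredients are matrix scaling (Sinkhorn, 1964; Marshall & Olkin, 1968), reconstruction from rows and columns (Goreinov et al., 1997), and spectral sparsification (Batson et al., 2012; Boutsidis et al., 2014).

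**Notation.** Graphs are simple, with node set $[n]$, $n\ge2$, and adjacency matrix $A$. Logarithms are natural, and $\sigma(t)=1/(1+e^{-t})$. We write TV for total variation distance and KL for relative entropy. We write $W$ for the Wasserstein-1 distance whose ground cost is the least number of edge insertions and deletions that make two graphs isomorphic. Proofs are deferred to Appendix A.

## 2 Limits of geometric graph generation

We first define the generators (Section 2.1) and then give two obstacles to low dimension (Section 2.2).

### 2.1 Monotone generators

A *monotone generator of dimension $k$* draws points $x_1,\dots,x_n\in\mathbb R^k$, biases $b_1,\dots,b_n\in\mathbb R$, and a nondecreasing function $f:\mathbb R\to[0,1]$ from an arbitrary joint distribution. Given these, it includes each edge independently with probability

$$\kappa_{ij}=f(x_i^\top x_j+b_i+b_j).$$

We identify a generator with the law $\mathcal Q$ of its output. A *sigmoid generator* is the special case $f=\sigma$, $b=0$.

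GG-GAN is a sigmoid generator, whatever its depth, weights, or context distribution. Monotone generators also include the kernel $e^{x^\top y}-1$ clipped to $[0,1]$. Taking $b_i=-\|x_i\|^2/2$ shows that they include every nonincreasing function of Euclidean distance.

### 2.2 Two obstacles to low dimension

#### 2.2.1 Heterophily

Fix a symmetric matrix $P\in(0,1)^{m\times m}$. The balanced block model $\mathcal T_n(P)$ splits the nodes uniformly at random into $m$ blocks of prescribed sizes $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. It then joins nodes in blocks $a$ and $b$ independently with probability $P_{ab}$. We call $P$ *heterophilous* if

$$P_{ab}>\max\{P_{aa},P_{bb}\}\quad\text{for some }a\ne b.$$

**Proposition 1.** If $P$ is not heterophilous, then some monotone generator of dimension $m$ has law exactly $\mathcal T_n(P)$.

Every other $P$ requires nearly linear dimension.

**Theorem 1.** For every heterophilous $P$ there is $c>0$ with the following property. If $1\le k\le cn/\log n$, then every monotone generator $\mathcal Q$ of dimension $k$ satisfies, with $\mathcal T=\mathcal T_n(P)$,

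$$\mathrm{TV}(\mathcal Q,\mathcal T)\ge1-2e^{-cn^2/k},\qquad W(\mathcal Q,\mathcal T)\ge\frac{cn^2}{k},\qquad \mathrm{KL}(\mathcal Q\|\mathcal T)\ge\frac{cn^2}{k}.$$

For example, two communities with internal density $0.7$ and cross density $0.1$ can be generated in the plane. The complements of these graphs need dimension $\Omega(n/\log n)$.

#### 2.2.2 Density below one half

A sigmoid generator faces a second obstacle. At most $k+1$ vectors in $\mathbb R^k$ have pairwise negative inner products. By Turán's theorem, the generator therefore produces $\Omega(n^2/k)$ edges in expectation when $k\ll n$. This elementary argument only rules out density $p$ when $k\ll1/p$, so for constant $p$ it gives a constant bound. The true threshold is of order

$$k^*(n,p)=n\min\Big\{1,\frac{\log(1/p)}{\log n}\Big\}.$$

**Theorem 2.** For every $p_0\in(0,1/2)$ there is $c>0$ with the following property. If $0<p\le p_0$ and $1\le k\le c\,k^*(n,p)$, then every sigmoid generator $\mathcal Q$ of dimension $k$ satisfies, with $\mathcal T=G(n,p)$,

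$$\mathrm{TV}(\mathcal Q,\mathcal T)\ge1-2e^{-cn^2/k},\qquad W(\mathcal Q,\mathcal T)\ge\frac{cn^2}{k},\qquad \mathrm{KL}(\mathcal Q\|\mathcal T)\ge\frac{cn^2\log(1/p)}{k}.$$

This does not contradict GG-GAN's representation theorem, which concerns a different kernel from the one its generator uses. At $p=n^{-3/4}$, that theorem represents a typical graph to constant accuracy in dimension $O(\sqrt n\log n)$, while the sigmoid generator needs dimension $\Omega(n)$.

The proof also gives a purely geometric statement.

**Corollary 1.** For every $p_0\in(0,1)$ there is $c>0$ such that, for $0<p\le p_0$, the following holds with probability at least $1-e^{-n}$ over $G\sim G(n,p)$. If nonzero vectors $x_1,\dots,x_n\in\mathbb R^k$ satisfy $x_i^\top x_j\le0$ for all distinct non-adjacent $i,j$, then $k>c\,k^*(n,p)$.

In this range of $p$, the bound of Alon et al. (2020) thus survives, up to its constant, when every orthogonality constraint is relaxed to an inequality.

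## 3 A matching generator and discriminator

Section 3.1 gives a generator that attains the lower bounds. Section 3.3 gives the discriminator that proves them.

### 3.1 The hidden-clique generator

The generator partitions the nodes at random into small classes and places all nodes of a class at the same long vector. Each class uses one dimension and becomes a clique with probability close to one. The probabilities between classes can be prescribed freely. If the classes are small enough, the added cliques are statistically invisible.

**Proposition 2.** Let $\omega$ divide $n$, with $2\le\omega\le\log n$, and let $p\in(0,1)$ satisfy $p^{-\omega}\le n^{1/10}$. Put $\alpha=(\omega-1)/(n-1)$. Partition $[n]$ uniformly into cliques of size $\omega$, and join all other pairs independently with probability $(p-\alpha)/(1-\alpha)$. The resulting law $\mathcal Q$ satisfies $\mathrm{KL}(\mathcal Q\|G(n,p))\to0$ as $n\to\infty$, uniformly in $\omega$ and $p$.

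**Theorem 3.** The following bounds are attained by sigmoid generators that give isomorphic graphs equal probability.

(a) Fix a symmetric $P\in(0,1)^{m\times m}$, and let the target be $\mathcal T_n(P)$. There is $C=C(P)$ such that each dimension $k\ge1$ admits $W,\mathrm{KL}\le Cn^2/k$. Moreover, dimension at most $Cn/\log n$ admits $\mathrm{KL},\mathrm{TV}\to0$.

(b) Let the target be $G(n,p)$, with $0<p=p(n)\le1/2$. Each dimension $k\ge1$ admits $W\le n^2/(2k)$ and $\mathrm{KL}\le n^2\log(1/p)/(2k)$. Moreover, dimension at most $40k^*(n,p)$ admits $\mathrm{KL},\mathrm{TV}\to0$.

Hence the dimension thresholds in Theorems 1 and 2, and their bounds on $W$ and KL, are optimal up to constants.

### 3.2 An example: what the hidden partition buys

Take two blocks with internal density $0.3$ and cross density $0.9$. A sigmoid generator that reproduces these probabilities pair by pair needs pairwise negative inner products within a block. Its dimension is therefore at least $\lfloor n/2\rfloor-1$.

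The hidden-clique generator uses the wrong probabilities on every draw, yet their mixture is asymptotically correct. This saves a factor of order $\log n$. By Theorem 1, no dependence between positions saves more.

### 3.3 The discriminator

Let $\mathcal M(n,r)$ be the set of symmetric $n\times n$ matrices of rank at most $r$ whose rows have $\ell_1$ norm at most one. For $\beta\in(0,1]$, call $M\in\mathcal M(n,r)$ a *$\beta$-witness* if

$$\sum_{i,j}|M_{ij}|\ge\beta n\qquad\text{and}\qquad\sum_{i,j}M_{ij}\ge0.$$

Rescaling turns the generator's similarity matrix into a witness, regardless of the norms of the points.

**Proposition 3.** Let $K$ be a symmetric $n\times n$ matrix of rank at most $r$, with no zero on its diagonal.

(a) If $K$ is positive semidefinite, then $(d_id_jK_{ij})$ is a $1$-witness for some positive $d_1,\dots,d_n$.

(b) Suppose that $u^\top Ku\ge0$ whenever $\sum_iu_i=0$. If $y\in\{-1,0,1\}^n$ takes each of the values $\pm1$ at least $\beta n$ times, then $(y_iy_jd_id_jK_{ij})$ is a $\beta$-witness for some positive $d_1,\dots,d_n$.

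In our applications, the positive entries of a witness mark pairs on which the generator departs from the target in a known direction. The discriminator does not see the positions, so it searches over all of $\mathcal M(n,r)$. We must show that this search cannot overfit a true sample. There are about $nr$ free parameters, and possibly only about $n^2/r$ marked pairs, so counting parameters stalls near $r=\sqrt n$. The next theorem gets past this point.

**Theorem 4 (compression of level sets).** There is an absolute constant $C_0$ with the following property. For $n\ge2$, $r\ge1$ and $\epsilon\in(0,1)$, one can assign lengths $\ell(B)\in[0,\infty]$ to the sets $B\subseteq[n]^2$, with $\sum_Be^{-\ell(B)}\le1$, so that every $M\in\mathcal M(n,r)$ admits a measurable family of sets $(B_\tau)_{0<\tau\le1}$ satisfying

$$\int_0^1\big|B_\tau\,\triangle\,\{(i,j):M_{ij}>\tau\}\big|\,d\tau\le\epsilon n,\qquad \int_0^1\ell(B_\tau)\,d\tau\le C_0\,\epsilon^{-3}\,r\log n.$$

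To define the discriminator's score, put $h=r/(\beta n)$ and $a_{ij}(M)=\min\{\max\{M_{ij},0\},h\}$. For an array $\xi=(\xi_{ij})_{i<j}$, let

$$\Psi(\xi)=\max_{M\in\mathcal M(n,r)}\ \sum_{i<j}a_{ij}(M)\,\xi_{ij}.$$

**Proposition 4.** For $\beta,\eta\in(0,1]$ there is $c_1>0$ with the following property. Let $\lambda>0$ and $1\le r\le c_1n\min\{1,\lambda/\log n\}$. Let the $\xi_{ij}$ be independent, each supported on a subinterval of $[-1,1]$ of length at most one.

(a) If $\mathbb E e^{\lambda\xi_{ij}}\le1$ for all $i<j$, then

$$\Pr\big(\Psi(\xi)>\beta\eta n/40\big)\le\exp(-c_1\lambda n^2/r).$$

(b) If there is a fixed $\beta$-witness $M$ such that $\mathbb E\xi_{ij}\ge\eta$ whenever $i<j$ and $M_{ij}>0$, then

$$\Pr\big(\Psi(\xi)<\beta\eta n/20\big)\le\exp\big(-\beta^2\eta^2n^2/(100r)\big).$$

We apply (a) to the target and (b) to the generator, conditioned on its latent draw. The resulting discriminators are isomorphism invariant, so Theorems 1 and 2 also hold for unlabeled graphs.

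## 4 Conclusions

For monotone generators, a fixed balanced block model with probabilities in $(0,1)$ needs either constant dimension or dimension $\Theta(n/\log n)$. For the bias-free sigmoid decoder, nearly linear dimension is already needed for Erdős–Rényi graphs of density at most $p_0<1/2$.

Both obstacles lie in the decoder, so a larger network cannot remove them. One scalar bias removes the Erdős–Rényi obstacle. An indefinite bilinear form removes the block model obstacle, since diagonalizing $(\sigma^{-1}(P_{ab}))$ then gives dimension $m$.

We have not determined the leading constants. We also do not claim that our discriminator can be evaluated efficiently, and the dimension needed to fool polynomial-time discriminators may be smaller.

## References

N. Alon, I. Balla, L. Gishboliner, A. Mond, and F. Mousset. The minrank of random graphs over arbitrary fields. *Israel Journal of Mathematics*, 235, 2020. arXiv:1809.01873.

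Anonymous. GG-GAN: A geometric graph generative adversarial network. Manuscript under double-blind review, 2020.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

R. Bhattacharjee and S. Dasgupta. What relations are reliably embeddable in Euclidean space? arXiv:1903.05347, 2019.

Y. Bilu and N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *Journal of Combinatorial Theory, Series B*, 95(2), 2005.

C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 43(2), 2014. arXiv:1103.0995.

S. Bubeck, J. Ding, R. Eldan, and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49(3), 2016.

S. Chanpuriya, C. Musco, K. Sotiropoulos, and C. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. In *NeurIPS*, 2020.

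S. Chanpuriya, R. Rossi, A. Rao, T. Mai, N. Lipka, Z. Song, and C. Musco. Exact representation of sparse networks with symmetric nonnegative embeddings. arXiv:2111.03030, 2021.

A. Golovnev, O. Regev, and O. Weinstein. The minrank of random graphs. In *APPROX/RANDOM*, 2017.

S. Goreinov, E. Tyrtyshnikov, and N. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*, 261, 1997.

P. Hoff. Modeling homophily and stochastic equivalence in symmetric relational data. In *NIPS*, 2007.

S. Janson. The numbers of spanning trees, Hamilton cycles and perfect matchings in a random graph. *Combinatorics, Probability and Computing*, 3(1), 1994.

T. Kipf and M. Welling. Variational graph auto-encoders. In *NIPS Workshop on Bayesian Deep Learning*, 2016.

S. Liu and M. Rácz. A probabilistic view of latent space graphs and phase transitions. arXiv:2110.15886, 2021.

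A. Marshall and I. Olkin. Scaling of matrices to achieve specified row and column sums. *Numerische Mathematik*, 12, 1968.

A. Peysakhovich and L. Bottou. An attract-repel decomposition of undirected networks. arXiv preprint, 2021.

C. Seshadhri, A. Sharma, A. Stolman, and A. Goel. The impossibility of low-rank representations for triangle-rich complex networks. *PNAS*, 117(11), 2020.

R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35(2), 1964.

## A Deferred proofs

The proofs appear in the order of the statements. Theorems 1 and 2 and Corollary 1 use Propositions 3 and 4. Proposition 4 uses Theorem 4, and Theorem 3 uses Proposition 2.

### A.1 Proof of Proposition 1

Let $v_1<\dots<v_J$ be the distinct entries of $P$. Define $t_1=1$ and $t_{j+1}=(2mt_j)^2$. When $P_{ab}=v_j$, set $\Gamma_{ab}=t_{2j-1}$ if $a\ne b$, and $\Gamma_{ab}=t_{2j}$ if $a=b$.

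Since $P$ is not heterophilous, $\max\{\Gamma_{aa},\Gamma_{bb}\}\ge(2m\Gamma_{ab})^2$ for $a\ne b$. All entries are at least one, so $\Gamma_{ab}\le\sqrt{\Gamma_{aa}\Gamma_{bb}}/(2m)$. After scaling its diagonal to one, $\Gamma$ is diagonally dominant. It is therefore the Gram matrix of some $z_1,\dots,z_m\in\mathbb R^m$.

Draw the blocks, place the nodes of block $a$ at $z_a$, and set all biases to zero. Any nondecreasing $f$ with $f(t_{2j-1})=f(t_{2j})=v_j$ gives the required law. ∎

### A.2 Proof of Theorem 1

We first record how a discriminator yields the three bounds. Let $D$ be an isomorphism-invariant function that changes by at most $h$ under one edge edit. Suppose that $g>0$ and

$$\mathcal T(D>g)\le\delta_1\le\tfrac14,\qquad \mathcal Q(D<2g)\le\delta_2\le\tfrac14.$$

Then

$$\mathrm{TV}\ge1-\delta_1-\delta_2,\qquad W\ge\frac g{2h},\qquad \mathrm{KL}(\mathcal Q\|\mathcal T)\ge\frac14\log\frac1{\delta_1}.\tag{1}$$

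The first bound is immediate. For the second, under any coupling the two values of $D$ differ by at least $g$ with probability at least $1/2$. For the third, data processing applied to the event $\{D\ge2g\}$ gives $\mathrm{KL}\ge\frac34\log(1/\delta_1)-\log2$, and $\log 2\le\frac12\log(1/\delta_1)$.

**The discriminator.** Choose a heterophilous pair $a,b$ and set

$$4\eta=P_{ab}-\max\{P_{aa},P_{bb}\},\quad q=P_{ab}-2\eta,\quad \beta=\frac1{2m},\quad \lambda=8\eta,\quad r=k+2\le3k.$$

For small $c$, the assumption $1\le k\le cn/\log n$ forces $n\ge m$ and gives the rank condition of Proposition 4.

Let $\mathcal Y$ be the set of $y\in\{-1,0,1\}^n$ that take each of the values $\pm1$ at least $\beta n$ times. Define

$$\xi^y_{ij}=y_iy_j(A_{ij}-q)+\eta|y_iy_j|,\qquad D(G)=\min_{y\in\mathcal Y}\Psi(\xi^y).$$

Since $2\eta<q<1-2\eta$, each $\xi^y_{ij}$ lies in a subinterval of $[-1,1]$ of length at most one. Both $\mathcal Y$ and $\mathcal M(n,r)$ are closed under relabeling, so $D$ is isomorphism invariant. One edge edit changes $D$ by at most $h$.

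**The target.** Condition on the blocks. Let $y$ equal $1$ on block $a$, $-1$ on block $b$, and $0$ elsewhere, so that $y\in\mathcal Y$. Each $\xi^y_{ij}$ is either identically zero or has mean at most $-\eta$. In the second case, Hoeffding's lemma gives $\mathbb Ee^{\lambda\xi^y_{ij}}\le e^{-\lambda\eta+\lambda^2/8}=1$. With $g=\beta\eta n/40$, Proposition 4(a) yields

$$\mathcal T(D>g)\le\exp\big(-c_1\lambda n^2/(3k)\big).$$

**The generator.** Condition on the points, the biases and $f$. Write $s_{ij}=x_i^\top x_j+b_i+b_j$, including for $i=j$. Since $f$ is nondecreasing, there is a number $\theta$, different from every $s_{ij}$, such that

$$s_{ij}>\theta\iff\kappa_{ij}\ge q\qquad(i\ne j).$$

The matrix $K=(s_{ij}-\theta)$ has no zero on its diagonal. It has the form $XX^\top+v\mathbf 1^\top+\mathbf 1v^\top$, where $X$ has rows $x_i^\top$ and $v_i=b_i-\theta/2$. Hence its rank is at most $r$, and $u^\top Ku\ge0$ whenever $\sum_iu_i=0$.

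For each $y\in\mathcal Y$, let $M$ be the witness from Proposition 3(b). If $M_{ij}>0$ and $i<j$, then $y_iy_j\ne0$ and $y_iy_j(\kappa_{ij}-q)\ge0$, so $\mathbb E\xi^y_{ij}\ge\eta$. Proposition 4(b) and a union bound over $\mathcal Y$ give

$$\Pr(D<2g)\le3^n\exp\Big(-\frac{\beta^2\eta^2n^2}{300k}\Big)\le\exp\Big(-\frac{\beta^2\eta^2n^2}{600k}\Big),$$

where the last step holds for small $c$. This bound holds for every latent draw, and hence for $\mathcal Q$.

For small $c$, both error bounds are at most $1/4$. Since $g/h\ge\beta^2\eta n^2/(120k)$, the theorem follows from (1) after decreasing $c$. ∎

### A.3 Proof of Theorem 2

Set $\eta=(1/2-p_0)/2$, $q=p_0+\eta$, $\beta=1$, $r=k$ and $\lambda=\log(q/p)$. Then

$$\lambda\ge\vartheta\log(1/p),\qquad\text{where }\ \vartheta=1-\frac{\log(1/q)}{\log(1/p_0)}\in(0,1).$$

The rank condition of Proposition 4 therefore holds when $c\le c_1\vartheta$. Let $\xi_{ij}=A_{ij}-q$, $D(G)=\Psi(\xi)$ and $g=\eta n/40$.

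Under $G(n,p)$, we have $q-p=q(1-e^{-\lambda})\le q\lambda$, and so

$$\mathbb Ee^{\lambda\xi_{ij}}=e^{-\lambda q}(1+q-p)\le1.\tag{2}$$

Proposition 4(a) gives $\mathcal T(D>g)\le\exp(-c_1\lambda n^2/k)$.

For the generator, condition on the points. Let $K$ be their Gram matrix after each zero vector is replaced by a unit vector. Proposition 3(a) gives a witness $M$. If $M_{ij}>0$, then the original points satisfy $x_i^\top x_j\ge0$, so $\kappa_{ij}\ge1/2$ and $\mathbb E\xi_{ij}\ge\eta$. Proposition 4(b) gives $\mathcal Q(D<2g)\le\exp(-\eta^2n^2/(100k))$.

Since $1\le k\le cn$, we have $n^2/k\ge c^{-2}$. Also $\lambda\ge\vartheta\log2$. Thus both error bounds are at most $1/4$ for small $c$. Applying (1) with $g/h=\eta n^2/(40k)$ finishes the proof. ∎

### A.4 Proof of Corollary 1

Use the definitions of A.3, now with $\eta=(1-p_0)/2$ and $r=\lfloor ck^*(n,p)\rfloor$. We may assume $r\ge1$. Inequality (2) still holds. For small $c$, Proposition 4(a) gives $D(G)\le\eta n/40$ except with probability $\exp(-c_1\lambda n^2/r)\le e^{-n}$.

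Suppose that $G$ has a representation as in the statement, in dimension at most $r$. Proposition 3(a) gives a witness whose positive off-diagonal entries all lie on edges, where $\xi_{ij}=1-q=\eta$. By inequality (8) below, $D(G)\ge\eta n/10$. So $G$ lies in the exceptional event. ∎

### A.5 Proof of Proposition 2

We use a second-moment calculation of the kind familiar from counting spanning subgraphs (Janson, 1994). All estimates are uniform in $\omega$ and $p$, and $n$ is large.

Let $H$ be the set of pairs inside the planted cliques, so $|H|=\alpha\binom n2$. Put

$$u=\frac{1-p}p,\qquad g_e=\frac{\mathbf 1[e\in H]-\alpha}{1-\alpha},\qquad \mu=\alpha^2\binom n2\ge\frac{(\omega-1)^2}2.$$

The hypotheses give $1+u=1/p\le n^{1/20}$, and in particular $p>\alpha$. Given $H$, the pair $e$ is an edge with probability $p+(1-p)g_e$.

Let $H'$ be an independent copy of $H$, with corresponding $g'_e$, and let $N=|H\cap H'|$. The second moment of the likelihood ratio under $G(n,p)$ is

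$$1+\chi^2=\mathbb E\prod_e(1+ug_eg'_e).$$

All factors are positive. On $H\cap H'$ we have $g_eg'_e=1$. The sum of $g_eg'_e$ over the other pairs is

$$\frac{N-\mu}{(1-\alpha)^2}-N\le-\mu+3\alpha N.$$

Applying $1+t\le e^t$ to those other pairs gives

$$1+\chi^2\le e^{-u\mu}\,\mathbb E(1+v)^N,\qquad\text{where }\ 1+v=(1+u)e^{3u\alpha}.\tag{3}$$

Here $0\le v-u=O(n^{-0.9}\log n)$ and $(1+v)^{\omega/2}\le2n^{1/20}$.

Fix $H$ and expand

$$\mathbb E(1+v)^N=\sum_{F\subseteq H}v^{|F|}\Pr(F\subseteq H').$$

Suppose that $F$ touches $\nu$ nodes and has a spanning forest with $\rho=\rho(F)$ edges, so $\nu\le2\rho$. Generate $H'$ by assigning the nodes bijectively to $n$ slots grouped into classes. For $F\subseteq H'$, the first node of each component has at most $n$ possible slots, and every other node has at most $\omega-1$. Hence

$$\Pr(F\subseteq H')\le\frac{n^{\nu-\rho}(\omega-1)^\rho}{n(n-1)\cdots(n-\nu+1)}\le\Big(\frac{\omega-1}n\Big)^\rho e^{\nu^2/n}.$$

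The last step uses $\sum_{i<\nu}-\log(1-i/n)\le n\int_0^{\nu/n}-\log(1-t)\,dt\le\nu^2/n$.

Now $\nu^2/n\le\min\{4\rho^2/n,2\rho\}$. Splitting according to whether $\rho\le n^{1/4}$ gives $e^{\nu^2/n}\le e^{4/\sqrt n}+e^{3\rho-n^{1/4}}$. Therefore

$$\mathbb E(1+v)^N\le e^{4/\sqrt n}Z(1)+e^{-n^{1/4}}Z(e^3),\qquad Z(\theta)=\sum_{F\subseteq H}v^{|F|}\Big(\frac{\theta(\omega-1)}n\Big)^{\rho(F)}.$$

The sum $Z(\theta)$ factors over the $n/\omega$ cliques of $H$. Within one clique, the sets with $\rho=1$ are the single edges. For $\rho\ge2$, there are at most $\omega^{2\rho}$ choices of components, and these components contain at most $\omega\rho/2$ pairs. For $1\le\theta\le e^3$, each factor is thus at most

$$1+\binom\omega2\frac{v\theta(\omega-1)}n+\sum_{\rho\ge2}\Big(\frac{\theta\omega^3(1+v)^{\omega/2}}n\Big)^\rho.$$

The final sum is $O(n^{-1.8})$, so $\log Z(\theta)\le\theta v(\omega-1)^2/2+o(1)$. It follows that $e^{-u\mu}Z(1)\le1+o(1)$ and $\log Z(e^3)=o(n^{1/4})$. By (3), $\chi^2\to0$. Finally, $\mathrm{KL}\le\chi^2$. ∎

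### A.6 Proof of Theorem 3

Consider a partition of the nodes into at most $k$ classes, with a prescribed probability in $(0,1)$ between every two classes. Form the matrix whose off-diagonal entries are the logits of these probabilities and whose diagonal entries equal $L$. For large $L$ it is positive definite, so it is the Gram matrix of one vector per class in $\mathbb R^k$. As $L\to\infty$, the resulting sigmoid generator converges to the model in which each class is a clique.

The same holds for a random partition, since there are finitely many partitions. The targets have full support, so TV, $W$ and KL are continuous in $\mathcal Q$. It therefore suffices to treat these limiting models, leaving arbitrarily small slack. We finish each construction with a uniform relabeling. This makes isomorphic graphs equally likely and increases none of the three distances.

**General $k$.** For (b), use at most $k$ classes of size at most $\lceil n/k\rceil$, and keep probability $p$ between classes. Fewer than $n^2/(2k)$ pairs lie inside classes. Each contributes at most one edit under the natural coupling, and $\log(1/p)$ to KL.

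For (a) with $k\ge m$, condition on the blocks and split each evenly into at most $\lfloor k/m\rfloor$ classes. Keep the target probabilities between classes. At most $mn^2/k$ pairs lie inside classes, and the same argument applies. Averaging over the blocks preserves the bounds by convexity. For $k<m$, place all points at the origin and enlarge $C$.

**Vanishing error.** For (b), let

$$\omega=\Big\lfloor\frac{\log n}{\max\{1,10\log(1/p)\}}\Big\rfloor.$$

If $\omega\le1$, then $n\le20k^*(n,p)$, and singleton classes generate $G(n,p)$ exactly. Otherwise, apply Proposition 2 on $\omega\lceil n/\omega\rceil$ nodes and delete the extra nodes, which cannot increase KL. The number of classes is at most $2n/\omega\le40k^*(n,p)$.

For (a), apply this construction independently inside each block, using its size and $p=P_{aa}$. Keep probability $P_{ab}$ between blocks. Each block has $\omega=\Theta(\log n)$, so there are $O(n/\log n)$ classes. Given the blocks, KL is a sum of $m$ terms that tend to zero. In both parts, Pinsker's inequality gives $\mathrm{TV}\to0$. ∎

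### A.7 Proof of Proposition 3

We start with the classical scaling argument. For $\rho\in(0,\infty)^n$, consider

$$F(z)=\frac12\sum_{i,j}|K_{ij}|e^{z_i+z_j}-\sum_i\rho_iz_i.$$

Because every $K_{ii}$ is nonzero, $F$ tends to infinity with $\|z\|$ and has a positive definite Hessian. It has a unique minimizer, which depends continuously on $\rho$ by the implicit function theorem. At the minimizer, $d_i=e^{z_i}$ satisfies

$$d_i\sum_j|K_{ij}|d_j=\rho_i\qquad\text{for all }i.\tag{4}$$

For (a), take every $\rho_i=1$. The scaled matrix has total absolute mass $n$, and its entries sum to $d^\top Kd\ge0$.

For (b), apply the scaling to the principal submatrix on the support of $y$, and set $d_i=1$ elsewhere. For $t\in(0,1)$, prescribe

$$\rho_i(t)=\begin{cases}\min\{1,2(1-t)\}&\text{if }y_i=1,\\ \min\{1,2t\}&\text{if }y_i=-1.\end{cases}$$

These numbers are at most one, and their sum is at least $\beta n$.

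By (4), $d_i^2\le\rho_i/|K_{ii}|$. So all $d_i$ stay bounded, and as $t\to0$ those with $y_i=-1$ tend to zero. Those with $y_i=1$ stay bounded away from zero, by (4) and the boundedness of the others. Hence $\sum_iy_id_i>0$ for $t$ near $0$. By symmetry, the sum is negative for $t$ near $1$.

Choose $t$ at which the sum vanishes, and put $u_i=y_id_i$. The entries of $(u_iu_jK_{ij})$ sum to $u^\top Ku\ge0$, so this matrix is a $\beta$-witness. ∎

### A.8 Proof of Theorem 4

We use the following sparsification result.

**Lemma 1 (Boutsidis et al., 2014, Lemma 3.6).** Let $v_1,\dots,v_n\in\mathbb R^d$ satisfy $\sum_iv_iv_i^\top=I$. Let $c_1,\dots,c_n\ge0$, and let $N$ be an integer with $d<N\le n$. Then there are weights $s_i\ge0$, at most $N$ of them nonzero, such that

$$\sum_is_iv_iv_i^\top\succeq\big(1-\sqrt{d/N}\big)^2I\qquad\text{and}\qquad\sum_is_ic_i\le\sum_ic_i.$$

(In the original statement, the $c_i$ are the squared norms of arbitrary vectors.)

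It follows that, for a subspace $U\subseteq\mathbb R^n$ of dimension $d\le r$, there are nonnegative *integers* $s_i$, at most $4r$ of them nonzero, with

$$\sum_is_iu_i^2\ge\|u\|^2\ \text{ for all }u\in U,\qquad\sum_is_ic_i\le5\sum_ic_i.\tag{5}$$

Indeed, apply the lemma with $N=4d$ to the rows of an orthonormal basis matrix of $U$, multiply the weights by four, and round up. If $4d>n$, take all weights equal to one. If $d=0$, take them all zero.

Throughout the proof, $\gamma=\epsilon/6$ and $\delta=\epsilon\gamma^2/1680$.

**Step 1: selecting rows and columns.** Let $M\in\mathcal M(n,r)$, and let $U$ be its column space. Apply (5) with all costs equal to one to obtain $s$ with $\sum_is_i\le5n$. Apply it again with costs $c_j=1+\sum_is_i|M_{ij}|$, whose sum is at most $6n$. This gives $t$ with

$$\sum_jt_j+\sum_{i,j}s_it_j|M_{ij}|\le30n.$$

Set $w_{ij}=s_i+t_j+s_it_j$. Rows and columns of $M$ have $\ell_1$ norm at most one, so

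$$\sum_{i,j}w_{ij}|M_{ij}|\le35n,\qquad\sum_{(i,j):\,w_{ij}>0}|M_{ij}|\le8r.\tag{6}$$

Call a pair $(s,t)$ *admissible* if each vector lies in $\{0,\dots,30n\}^n$ and has at most $4r$ nonzero entries. Our pair is admissible, and there are at most $(31n^2)^{8r}$ admissible pairs.

**Step 2: stable reconstruction.** For any admissible pair, define $w$ as above and put

$$S=\operatorname{diag}(\sqrt{s_i}),\qquad T=\operatorname{diag}(\sqrt{t_j}),\qquad \|Y\|_w^2=\sum_{i,j}w_{ij}Y_{ij}^2.$$

Let $\mathcal C(s,t)$ be the closed set of real $n\times n$ matrices $Y$ such that

$$\|Yu\|\le\|SYu\|\quad\text{and}\quad\|Y^\top u\|\le\|TY^\top u\|\qquad\text{for all }u\in\mathbb R^n.$$

For the pair chosen in Step 1, it contains every scalar multiple of $M$. We claim that

$$\|Y-Y'\|_F^2\le3\|Y-Y'\|_w^2\qquad\text{for all }Y,Y'\in\mathcal C(s,t).\tag{7}$$

The map $SYu\mapsto Yu$ is a well-defined linear contraction on the range of $SY$. Extending it by zero on the orthogonal complement gives a matrix $L$ of operator norm at most one with $LSY=Y$. In the same way, there is $R$ of operator norm at most one with $Y'TR=Y'$.

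For $E=Y-Y'$, these identities give $(I-LS)E(I-TR)=0$. Equivalently,

$$E=LSE+ETR-LSETR.$$

Thus $\|E\|_F\le\|SE\|_F+\|ET\|_F+\|SET\|_F$. The squares of the three terms on the right sum to $\|E\|_w^2$, so (7) follows from Cauchy–Schwarz.

**Step 3: the code.** A *description* is a triple $\phi=(s,t,Z)$, where $(s,t)$ is admissible and $Z\in\mathbb Z^{n\times n}$. For each description, fix a minimizer $Y^\phi$ of $\|Y-Z\|_w$ over $\mathcal C(s,t)$. A minimizer exists because the set is closed and, by (7) with $Y'=0$, the sublevel sets are bounded. Define

$$B(\phi)=\{(i,j):Y^\phi_{ij}>1/\delta\},\qquad \ell(\phi)=1+8r\log(31n^2)+\sum_{Z_{ij}\ne0}\log(4n^2Z_{ij}^2).$$

Summing over admissible pairs and then over each entry of $Z$ gives

$$\sum_\phi e^{-\ell(\phi)}\le e^{-1}\Big(1+\frac{\pi^2}{12n^2}\Big)^{n^2}\le1.$$

Let $\ell(B)$ be the infimum of $\ell(\phi)$ over descriptions with $B(\phi)=B$, and $\infty$ if there is none. Then $\sum_Be^{-\ell(B)}\le1$. These lengths depend only on $n$, $r$ and $\epsilon$.

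**Step 4: the average length.** Return to $M$ and its pair $(s,t)$. Define $Z^\tau_{ij}$ by rounding $M_{ij}/(\delta\tau)$ toward zero if $w_{ij}>0$, and set $Z^\tau_{ij}=0$ otherwise. Let $\phi_\tau=(s,t,Z^\tau)$ and $B_\tau=B(\phi_\tau)$. This family is piecewise constant in $\tau$, with countably many pieces.

An entry of absolute value $x>0$ contributes to $\ell(\phi_\tau)$ only when $w_{ij}>0$ and $\tau\le x/\delta$. Its integrated contribution is at most

$$\int_0^{x/\delta}\log\frac{4n^2x^2}{\delta^2\tau^2}\,d\tau=\frac x\delta\big(\log(4n^2)+2\big).$$

By the second bound in (6),

$$\int_0^1\ell(B_\tau)\,d\tau\le1+8r\log(31n^2)+\frac{8r}\delta\big(\log(4n^2)+2\big)\le C_0\epsilon^{-3}r\log n.$$

**Step 5: the average error.** Put $M^\tau=\delta\tau Y^{\phi_\tau}$, so that $B_\tau=\{(i,j):M^\tau_{ij}>\tau\}$. The matrix $M/(\delta\tau)$ is a candidate in the minimization that defines $Y^{\phi_\tau}$. By (7) and the triangle inequality,

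$$\|M-M^\tau\|_F^2\le12\|M-\delta\tau Z^\tau\|_w^2\le12\sum_{i,j}w_{ij}\min\{|M_{ij}|,\delta\tau\}^2.$$

For $x\ge0$ we have $\int_0^\infty\min\{x,\delta\tau\}^2\tau^{-2}\,d\tau=2\delta x$. The first bound in (6) now gives

$$\int_0^1\frac{\|M-M^\tau\|_F^2}{\tau^2}\,d\tau\le840\,\delta n.$$

If exactly one of $M_{ij}$ and $M^\tau_{ij}$ exceeds $\tau$, then at least one of two cases holds.

- $|M_{ij}-M^\tau_{ij}|>\gamma\tau$. By the last display, the number of such entries integrates to at most $840\delta n/\gamma^2=\epsilon n/2$.
- $|M_{ij}-\tau|\le\gamma\tau$. For a given entry, this holds on a set of $\tau$ of measure at most $2\gamma|M_{ij}|/(1-\gamma^2)\le3\gamma|M_{ij}|$. The total is at most $3\gamma n=\epsilon n/2$.

Adding the two contributions proves the theorem. ∎

### A.9 Proof of Proposition 4

Set $\epsilon=\beta\eta/120$ and $c_1=\min\{\epsilon^4/C_0,\epsilon\beta\}$. The rank condition then implies $r\le\beta n/20$, and in particular $h\le1$.

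**(a)** For $B\subseteq[n]^2$, write $\xi(B)$ for the sum of $\xi_{ij}$ over $(i,j)\in B$ with $i<j$. By independence, $\mathbb Ee^{\lambda\xi(B)}\le1$. Take the lengths from Theorem 4, and let

$$\zeta=\epsilon\lambda n/h\ge c_1\lambda n^2/r.$$

By Markov's inequality and $\sum_Be^{-\ell(B)}\le1$, with probability at least $1-e^{-\zeta}$ we have

$$\lambda\,\xi(B)\le\ell(B)+\zeta\qquad\text{for every }B.$$

On this event, every $M\in\mathcal M(n,r)$ satisfies

$$\begin{aligned}\sum_{i<j}a_{ij}(M)\xi_{ij}&=\int_0^h\xi\big(\{(i,j):M_{ij}>\tau\}\big)\,d\tau\\&\le\epsilon n+\int_0^h\xi(B_\tau)\,d\tau\\&\le\epsilon n+\frac{C_0\epsilon^{-3}r\log n+h\zeta}\lambda\ \le\ 3\epsilon n=\frac{\beta\eta n}{40}.\end{aligned}$$

The first inequality uses $|\xi_{ij}|\le1$.

**(b)** The eigenvalues of $M$ lie in $[-1,1]$, because its rows have $\ell_1$ norm at most one. At most $r$ of them are nonzero. By the spectral theorem, $\|M\|_F^2\le r$ and $\sum_i|M_{ii}|\le r$.

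The positive entries of a $\beta$-witness sum to at least $\beta n/2$. Since $x-h\le x^2/(4h)$, capping them at $h$ removes at most $r/(4h)=\beta n/4$. Discarding the diagonal removes at most $r$ more. Therefore

$$\sum_{i<j}a_{ij}(M)\ge\frac12\Big(\frac{\beta n}4-r\Big)\ge\frac{\beta n}{10},\qquad\sum_{i<j}a_{ij}(M)^2\le\frac r2.\tag{8}$$

The sum $\sum_{i<j}a_{ij}(M)\xi_{ij}$ is a lower bound for $\Psi(\xi)$, and its mean is at least $\beta\eta n/10$. By Hoeffding's inequality, it falls below $\beta\eta n/20$ with probability at most

$$\exp\Big(-\frac{2(\beta\eta n/20)^2}{r/2}\Big)=\exp\Big(-\frac{\beta^2\eta^2n^2}{100r}\Big).\qquad∎$$
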